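# Finite-Length Retrieval: An Elementary Convergence Proof for Multi-Modal Associative Memories

Claude

*Autonomous unpublished manuscript*

## 1 · THE PROBLEM

### The Deep Step in a Convergence Guarantee

Agliari, Barra, Ladiana and Lepre [1, Theorem 1] show that Consensus Split-Bank Attention (CSA) lowers a global energy, and that each trajectory has **finite length** and a **single limit**. Descent is easy, but it only makes the *squared* steps summable. No contraction argument can close the gap: the model includes $z_{t+1}=\tanh z_t$, whose nonzero trajectories decay like $t^{-1/2}$.

The gap is closed in [1], as in related work on mean shift and Hopfield retrieval [2, 3], by citing the **Łojasiewicz gradient inequality**. That citation carries the difficulty.

- **General proofs** of the inequality rest on semianalytic or subanalytic geometry [4–7], o-minimality [8], resolution of singularities [9], or normalized blow-ups [10].
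- **More elementary proofs** treat special cases, such as dimension at most three [11, Appendix A] or isolated complex critical points [12].
- **Finiteness of the critical set** of a Gaussian mixture, recently obtained from curve selection and Ax's transcendence theorem [13, 14], gives a single limit. By itself it does not give finite length.

## 2 · THE SOLUTION

### An Approximate Euler Identity

We prove the convergence theorem, including the gradient inequality, without these theories. Beyond calculus and polynomial division, we use the Weierstrass preparation theorem and a limit along an ultrafilter.

A weighted homogeneous polynomial obeys Euler's identity $Df=(\deg f)f$, where $D=\sum_i w_ix_i\partial_i$. The coefficients of $D$ are small near the origin, so $f$ is much smaller than its gradient. We extend this reasoning to any analytic $f$ in three stages.

1. A sequence violating the gradient inequality defines an **order of vanishing** $v$, which replaces the degree (Lemma 1).
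2. A small vector field with $Df\approx v(f)f$ is built **one coordinate at a time** (Lemma 2).
3. Comparing the orders of the two sides gives a contradiction (Theorem 2).

## 3 · THEORY

### Descent, Valuations & Finite Length

Fix $\beta>0$, keys $k_\mu^{(b)}\in\mathbb R^d$ for $1\le\mu\le K$ and $1\le b\le L$, and any real $L\times L$ matrix $\bar A$. Stack the $L$ modalities into $z\in\mathbb R^n$, where $n=Ld$. Let $\tilde k_\mu\in\mathbb R^n$ have blocks $\tilde k_\mu^{(a)}=\sum_b\bar A_{ab}k_\mu^{(b)}$. The dynamics and energy of [1] are

$$z_{t+1}=\sum_\mu p_\mu(z_t)\,\tilde k_\mu,\qquad p_\mu(z)=\frac{e^{\beta\langle z,\tilde k_\mu\rangle}}{\sum_\nu e^{\beta\langle z,\tilde k_\nu\rangle}},$$

$$\mathcal E(z)=\tfrac12\|z\|^2-\frac1\beta\log\sum_\mu e^{\beta\langle z,\tilde k_\mu\rangle}+C_{\rm shift}.$$

Differentiating gives

$$z_{t+1}-z_t=-\nabla\mathcal E(z_t),\tag{1}$$

so fixed points and stationary points coincide.

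> **Theorem 1 — Descent & Finite-Length Convergence [1]**
>
> Let $z_0\in\mathbb R^n$ be arbitrary.
>
> **(i)** For $t\ge1$, the state $z_t$ lies in the convex hull of the $\tilde k_\mu$. For $t\ge0$,
> $$\mathcal E(z_{t+1})\le\mathcal E(z_t)-\tfrac12\|z_{t+1}-z_t\|^2,\tag{2}$$
> and $\mathcal E(z_{t+1})=\mathcal E(z_t)$ iff $z_t$ is stationary. If $z_t$ lies in the affine hull of the $\tilde k_\mu$, as it does for $t\ge1$, then equality in (2) also holds iff $z_t$ is stationary.
>
> **(ii)** $\sum_t\|z_{t+1}-z_t\|<\infty$, and $z_t$ converges to a stationary point.

The affine-hull condition is not stated in [1], but it is needed if the equality clause there refers to (2). For $K=1$, every $z_0$ gives equality in (2). When $\bar A$ is row-stochastic, (i) also places each block $z_t^{(a)}$, $t\ge1$, in the convex hull of the original keys.

### Energy Descent

**Proof of Theorem 1(i).** The update is a convex combination of the $\tilde k_\mu$. With $h=z_{t+1}-z_t$, direct substitution gives

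$$\mathcal E(z_t)-\mathcal E(z_{t+1})-\tfrac12\|h\|^2=\frac1\beta\log\sum_\mu p_\mu(z_t)\,e^{\beta\langle h,\,\tilde k_\mu-z_{t+1}\rangle}.$$

The exponents have mean zero under $p(z_t)$, so Jensen's inequality gives (2). By (1) and (2), the energy is unchanged iff $z_t$ is stationary.

All the weights are positive, so equality in (2) holds iff $\langle h,\tilde k_\mu-z_{t+1}\rangle=0$ for every $\mu$. If $z_t$ is an affine combination of the $\tilde k_\mu$, this forces $\langle h,z_t-z_{t+1}\rangle=0$, that is, $h=0$. The converse is immediate. ∎

### A Bad Sequence Defines a Valuation

Let $\mathcal O_n$ be the ring of real-analytic germs at $0\in\mathbb R^n$, and let $\mathcal M_n$ be its field of fractions. A **valuation** is a map $v:\mathcal O_n\to[0,\infty]$ such that $v(g)=\infty$ iff $g=0$, and

$$v(gh)=v(g)+v(h),\qquad v(g+h)\ge\min\{v(g),v(h)\}.\tag{3}$$

We call $v(g)$ the *order* of $g$, and extend it to $\mathcal M_n$ by $v(g/h)=v(g)-v(h)$. Two standard facts follow from (3).

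- A *unit*, meaning a germ $u$ with $u(0)\ne0$, has order $0$. This includes the nonzero constants.
- **Dominance:** if one term of a finite sum has strictly smaller order than all the others, the sum has that order.

> **Lemma 1 — Order of Vanishing**
>
> Let $f\in\mathcal O_n$ with $f(0)=0$. Suppose that $q_\ell\to0$ and $\|\nabla f(q_\ell)\|<|f(q_\ell)|^{1-1/\ell}$ for all large $\ell$. Then some valuation satisfies $v(f)=1$ and $v(\partial_if)\ge1$ for every $i$.

**Proof.** The numbers $|f(q_\ell)|$ are eventually positive and tend to $0$. Fix a nonprincipal ultrafilter $\mathcal U$ on the indices, so that every sequence in $[-\infty,\infty]$ has a limit along $\mathcal U$. With $\log0=-\infty$, put

$$\omega(g)=\lim_{\mathcal U}\frac{\log|g(q_\ell)|}{\log|f(q_\ell)|}\qquad(g\in\mathcal O_n).$$

Germs are bounded near $0$, so $\omega\ge0$. The map $\omega$ vanishes on units and satisfies both rules in (3), the second because $|g+h|\le2\max\{|g|,|h|\}$. Hence it also obeys dominance. By hypothesis, $\omega(f)=1$ and $\omega(\partial_if)\ge1$.

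However, $\omega$ may be infinite on nonzero germs. To repair this, set

$$v(g)=\min_{\alpha\in\mathbb N_0^n}\big\{\omega(\partial^\alpha g)+2|\alpha|\big\}.$$

A nonzero analytic germ has some derivative that is a unit. For such a germ the minimum is therefore finite, and it is attained at finitely many $\alpha$. The rule for sums passes from $\omega$ to $v$, and Leibniz's formula gives $v(gh)\ge v(g)+v(h)$.

For the reverse inequality, let $g,h\ne0$, and let $\alpha,\gamma$ be their lexicographically largest minimizers. Any other splitting $\alpha+\gamma=\alpha'+\gamma'$ has $\alpha'>\alpha$ or $\gamma'>\gamma$ lexicographically. So in the Leibniz expansion of $\partial^{\alpha+\gamma}(gh)$, the term in $\partial^\alpha g\,\partial^\gamma h$ has strictly the smallest $\omega$. Dominance gives $v(gh)\le v(g)+v(h)$.

Finally, indices $\alpha\neq0$ contribute at least $2$ to the minimum. Thus $v(f)=1$ and $v(\partial_if)\ge1$. ∎

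### Every Valuation Has Euler Fields

Fix a valuation $v$. A vector field $D=\sum_i\xi_i\partial_i$ with $\xi_i\in\mathcal M_n$ is **Euler on** a nonzero $g\in\mathcal M_n$ if

$$v\big(Dg-v(g)\,g\big)>v(g).$$

Here $v(g)\,g$ is $g$ multiplied by the real number $v(g)$. The condition says that $Dg/g-v(g)$ has positive order. This expression turns products into sums, so **the Euler property passes to products and quotients**.

> **Lemma 2 — Approximate Euler Identity**
>
> For every valuation $v$ and every finite set $G\subset\mathcal M_n\setminus\{0\}$, some $D=\sum_i\xi_i\partial_i$ with $\xi_i\in\mathcal M_n$ and all $v(\xi_i)>0$ is Euler on every member of $G$.

**Proof.** We use induction on $n$. For $n=0$, the members of $G$ are constants and $D=0$ works. Let $n\ge1$, write $y=x_n$, and let primes denote $\partial_y$.

**Step 1: reduce to polynomials.** Taking numerators and denominators, we may assume $G\subset\mathcal O_n$. The statement is invariant under linear changes of coordinates. We may therefore assume that the product of the members of $G$ is not identically zero on the $y$-axis. Now apply the following classical fact [15, §6.1], whose short proof is recalled in Section 4A.

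*Weierstrass preparation. If $g\in\mathcal O_n$ is not identically zero on the $y$-axis, then $g$ is a unit times a monic polynomial in $\mathcal O_{n-1}[y]$.*

Let $\mathcal P\subset\mathcal M_{n-1}[y]$ consist of $y$ and the polynomials so obtained from $G$. Close $\mathcal P$ under two operations:

- For nonconstant $P\in\mathcal P$, add $P'$.
- For $P,Q\in\mathcal P$ with $1\le\deg Q\le\deg P$, use repeated division to write $P=\sum_ja_jQ^j$ with $\deg a_j<\deg Q$. Add the nonzero $a_j$.

Each output has lower degree than *every* input that produced it. By downward induction on the degree, $\mathcal P$ stays finite.

**Step 2: treat the polynomials in turn.** The members of degree $0$ lie in $\mathcal M_{n-1}$. By induction, some $D=\sum_{i<n}\xi_i\partial_i$ with all $v(\xi_i)>0$ is Euler on them.

Go through the remaining members in order of nondecreasing degree. Let $P$ be the current one, and suppose that $D$ is Euler on the set $\mathcal R$ of all earlier members, including those of degree $0$. If $D$ is Euler on $P$, move on. Otherwise replace $D$ by

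$$D+\eta\,\partial_y,\qquad\eta=\frac{v(P)\,P-DP}{P'}.$$

The new field sends $P$ exactly to $v(P)P$. It remains Euler on $\mathcal R$ provided that

$$v(\eta R')>v(R)\qquad\text{for all }R\in\mathcal R.\tag{4}$$

**Step 3: the correction satisfies (4).** In this step, $D$ is the field before the correction. If all members of $\mathcal R$ have degree $0$, then (4) is trivial. Otherwise put

$$\lambda=\max\{v(R)-v(R'):R\in\mathcal R,\ \deg R\ge1\},$$

and let $Q$ be a maximizer of least degree. It suffices to show that $v(\eta)>\lambda$. The set $\mathcal R\cup\{0\}$ is closed under $\partial_y$, and for $R\in\mathcal R$,

$$v(R')\ge v(R)-\lambda,\qquad\text{strictly if }\deg R<\deg Q.\tag{5}$$

Expand $P=\sum_ja_jQ^j$ as in Step 1, omitting zero terms, and let $w=\min_jv(a_jQ^j)$. Both $P'$ and the $a_j$ belong to $\mathcal R$.

*The numerator of $\eta$ has order greater than $w$.* The field $D$ is Euler on each product $T=a_jQ^j$. Hence both summands in

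$$DT-wT=\big(DT-v(T)\,T\big)+\big(v(T)-w\big)T$$

have order greater than $w$. Summing over $j$ gives $v(DP-wP)>w$. Since $D$ is not Euler on $P$, we cannot have $v(P)=w$. So $v(P)>w$, and then $v(DP)>w$ as well, which proves the claim.

*The denominator of $\eta$ has order at most $w-\lambda$.* Since $v(P)>w$, dominance shows that at least two terms $a_jQ^j$ have order $w$. Let $m\ge1$ be the largest index of such a term. By Leibniz's formula, the $m$-th derivative $P^{(m)}$ is a sum of products

$$a_j^{(i_0)}Q^{(i_1)}\cdots Q^{(i_j)},\qquad i_0+\dots+i_j=m.$$

By (5), each product has order at least $w-m\lambda$. Equality requires $v(a_jQ^j)=w$, and hence $j\le m$. Because $a_j$ and $Q'$ have lower degree than $Q$, it also requires $i_0=0$ and $i_1,\dots,i_j\le1$, and hence $j\ge m$.

The products meeting these conditions add up to $m!\,a_m(Q')^m$, whose order is exactly $w-m\lambda$. By dominance, and by (5) applied to $P'$ and its derivatives,

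$$w-m\lambda=v(P^{(m)})\ge v(P')-(m-1)\lambda.$$

Thus $v(P')\le w-\lambda$. The two estimates give $v(\eta)>\lambda$, proving (4).

**Step 4: restore the units.** The final field is Euler on all of $\mathcal P$, and $\xi_1,\dots,\xi_{n-1}$ have not changed. Since $y\in\mathcal P$, the coefficient $\xi_n=Dy$ satisfies $v(\xi_n-v(y)\,y)>0$. The germ $v(y)\,y$ is either zero or of positive order, so $v(\xi_n)>0$.

For any unit $u$, we now have $v(Du)\ge\min_iv(\xi_i)>0=v(u)$. So $D$ is Euler on units, and by taking products it is Euler on $G$. ∎

### From the Euler Identity to Finite Length

> **Theorem 2 — Łojasiewicz's Gradient Inequality [4]**
>
> If $f\in\mathcal O_n$ and $f(0)=0$, there is $\theta\in(0,1)$ such that $\|\nabla f\|\ge|f|^\theta$ near $0$.

**Proof.** Otherwise each exponent $1-1/\ell$ fails at some point $q_\ell$ with $\|q_\ell\|<1/\ell$. Take $v$ from Lemma 1, and take $D$ from Lemma 2 with $G=\{f\}$. Then

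$$v(Df-f)>1,\qquad v(Df)\ge\min_i\{v(\xi_i)+v(\partial_if)\}>1.$$

Subtracting gives $v(f)>1$, whereas $v(f)=1$. ∎

**Proof of Theorem 1(ii).** By (i), the trajectory is bounded and $\mathcal E(z_t)$ decreases to a finite limit $\mathcal E_\infty$. Put

$$e_t=\mathcal E(z_t)-\mathcal E_\infty,\qquad s_t=\|z_{t+1}-z_t\|=\|\nabla\mathcal E(z_t)\|.$$

If some $e_t$ is zero, then by (2) the trajectory is constant from that time on, and we are done. So assume that all $e_t>0$.

The analytic function $\mathcal E-\mathcal E_\infty$ vanishes on the compact set of accumulation points. Cover this set by finitely many open neighborhoods given by Theorem 2, and let $\theta<1$ be the largest of their exponents. For large $t$, the state $z_t$ lies in their union and $e_t<1$, so $s_t\ge e_t^\theta$. Then (2) gives

$$s_t\le\frac{2(e_t-e_{t+1})}{e_t^\theta}\le2\int_{e_{t+1}}^{e_t}r^{-\theta}\,dr.$$

Since $r^{-\theta}$ is integrable at $0$, we obtain $\sum_ts_t<\infty$. Hence $z_t$ converges to some $z^*$, and $\|\nabla\mathcal E(z^*)\|=\lim_ts_t=0$. ∎

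> **CORE INSIGHT**
>
> The usual argument finds an analytic curve of bad points and differentiates along it. Finding the curve is the hard part, yet **only the differentiation is needed**, and polynomial division is enough to construct it. Whenever cancellation spoils the Euler identity for a polynomial $P$, it also forces $P'$ to be large. The repair is then too small to disturb earlier polynomials.

## 4A · INGREDIENTS

### The Preparation Theorem

For completeness, here is the classical proof of the fact quoted in Step 1. Write $x=(x_1,\dots,x_{n-1})$ and extend $g$ to complex arguments. Choose a small $r>0$ with $g(0,y)\ne0$ for $0<|y|\le r$. For small $x$, the integrals

$$\frac1{2\pi i}\oint_{|y|=r}y^j\,\frac{\partial_yg(x,y)}{g(x,y)}\,dy\qquad(j\ge0)$$

are analytic in $x$. They equal the power sums of the zeros of $g(x,\cdot)$ in the disc, counted with multiplicity. The case $j=0$ shows that the number of zeros is constant.

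By Newton's identities, the monic polynomial $P$ with these zeros has analytic coefficients. They are real for real $x$, by conjugation symmetry. For each $x$, the quotient $g/P$ is holomorphic and zero-free on the disc. Cauchy's formula on $|y|=r$ makes it jointly analytic, so it is a unit. ∎

## 4B · ANTECEDENTS

### Borrowed Ideas & Contribution

Theorems 1 and 2 are known, and several devices in the proof come from earlier work.

- **Descent and summation.** Inequality (2) is the concave-convex descent estimate [16], used for modern Hopfield networks in [17]. The final summation is Łojasiewicz's length argument in discrete form [18].
- **The valuation.** The map $\omega$ is Robinson's asymptotic valuation [19]. The passage from $\omega$ to $v$ is the classical Gauss extension, applied to Taylor series.
- **The finite closure.** Closing a set of polynomials under derivatives and remainders follows the Cohen–Hörmander method [20].
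- **The choice of $Q$.** This comes from Mac Lane's key polynomials [21], in the form given by Decaup, Mahboub and Spivakovsky. The denominator estimate in Step 3 is a finite, characteristic-zero version of their Proposition 15 and Corollary 18 [22], the closest technical precedent.
- **The role of $D$.** It imitates the operator $s\,d/ds$ along an arc in proofs by curve selection, such as [7, §2.2].

The contribution is the construction of the Euler field in Lemma 2 and its use in place of curve selection or resolution. We do not know of an earlier proof along these lines.

## 5 · TAKE-HOME

### Conclusions & Open Directions

- **The convergence theorem has a short, complete proof.** It covers all finite banks, all mixing matrices, all $\beta>0$ and all initial states, with no separation or nondegeneracy assumption.
- **Two lemmas replace the geometric theory.** The gradient inequality is proved for real-analytic germs in every dimension, from preparation, division and Leibniz's formula.
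- **One clause needs care.** Equality in (2) characterizes stationarity for $t\ge1$. This can fail at $t=0$ if $z_0$ lies outside the affine hull of the mixed keys.
- **The exponent is not explicit.** Theorem 2 is proved by contradiction, so the argument gives no numerical convergence rate.

**Open directions:** Explicit exponents in terms of $K$, $L$ and $d$ · Length bounds uniform in $\beta$.
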